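\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\DeclareMathOperator{\sign}{sign}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Lasso Screening Rules via an Exchange of Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe screening rule certifies that some coefficients of a Lasso solution are zero before that solution is computed. The enhanced dual polytope projection (EDPP) rule of Wang, Wonka and Ye does so by confining the dual optimal solution to an explicit ball. Its known derivations first pass to the dual problem and then study that problem by convex analysis. In this paper, we give a short proof that stays in the primal problem. We move a small fraction of one Lasso solution to another and apply the triangle inequality. A single explicit substitution in the resulting inequality gives the EDPP ball, with the original center and radius, over the whole range of parameters. The proof quotes no result from convex analysis and applies unchanged to group Lasso.
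\end{abstract}

\section{Introduction}

In many regression problems, only a few of the available features are needed to explain the response. Lasso \cite{Tib} selects them by an $\ell_1$ penalty. For a response $\y\in\mathbb{R}^N$, a feature matrix $\X=[\x_1,\ldots,\x_p]\in\mathbb{R}^{N\times p}$ and a parameter $\lambda>0$, it solves
\begin{equation}\label{lasso}
\min_{\beta\in\mathbb{R}^p}\ \tfrac12\|\y-\X\beta\|_2^2+\lambda\|\beta\|_1 .
\end{equation}
A feature with a zero coefficient in the solution is called \emph{inactive}, and \emph{screening} deletes such features in advance. Heuristic methods, such as the strong rules \cite{Strong}, can delete a feature wrongly. Safe methods, introduced by El Ghaoui, Viallon and Rabbani \cite{SAFE}, cannot. The main theorem of Wang, Wonka and Ye \cite[Theorems 15 and 16]{WWY} is the safe rule EDPP. Given the solution at $\lambda_0\ge\lambda$, it produces a ball containing the dual optimal solution at $\lambda$ and tests every feature against that ball.

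The derivations of this ball that we know of are of three kinds. The first uses \emph{projection operators}: the original proof combines projections of rays, normal cones and firm nonexpansiveness, and related arguments appear in \cite{WY,MH}. The second uses \emph{variational inequalities}: Liu et al.\ \cite{Sasvi} intersect a ball with a half-space, and Yamada and Yamada \cite{YY} identify the EDPP ball as the smallest ball around this intersection. The third uses \emph{conjugate functions}: Tran et al.\ \cite{RYU} obtain a general family of safe balls from a refined Fenchel--Young inequality. All three start from a duality theorem.

In this paper, we prove EDPP directly from problem (\ref{lasso}), by means of two observations. First, moving a fraction of one solution to another does not increase the sum of their $\ell_1$ norms. This confines the unknown scaled residual to a ball with two known scaled residuals as the ends of a diameter. Second, the EDPP ball is of exactly this form. The balls themselves are not new. Those of Theorem~\ref{thm:ball} are due to Malti and Herzet \cite{MH} (see \cite[Section 4.3]{RYU}), and the link between EDPP and a rescaled primal vector appears in \cite{YY} and \cite[Proposition 4.6]{RYU}. Adding two optimality comparisons is also the classical way to prove monotonicity in convex analysis; see, e.g., \cite{Moreau}. Our contribution is the shorter route to the theorem.

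Section~\ref{sec:lasso} contains the proof for Lasso and compares it with the earlier ones. Section~\ref{sec:group} treats group Lasso, and Section~\ref{sec:conclusion} concludes. Appendix A checks that our scaled residual is the dual optimal solution, in terms of which the theorems of \cite{WWY} are stated. The rules are unchanged, so we refer to \cite{WWY} for experiments.

\section{Screening Rules for Lasso via an Exchange of Coefficients}\label{sec:lasso}

We fix notation in Section~\ref{sec:basics}, prove the exchange inequality in Section~\ref{sec:exchange}, and deduce EDPP in Section~\ref{sec:edpp}.

\subsection{Basics}\label{sec:basics}

No normalization of the data, rank condition or uniqueness of solutions is assumed. Divide the objective in (\ref{lasso}) by $\lambda$ to get
\[
f_\lambda(\bh)=\frac{1}{2\lambda}\|\y-\X\bh\|_2^2+\|\bh\|_1 .
\]
This function is continuous and coercive, so it has a minimizer. For $\lambda,\lambda_0>0$, let $\beta$ and $\beta_0$ be arbitrary minimizers of $f_\lambda$ and $f_{\lambda_0}$, with \emph{scaled residuals}
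\[
\theta=\frac{\y-\X\beta}{\lambda},\qquad \theta_0=\frac{\y-\X\beta_0}{\lambda_0}.
\]
These are the vectors $\theta^*(\lambda)$ and $\theta^*(\lambda_0)$ of \cite{WWY} (Appendix A). The facts in this subsection are standard, and they apply equally to $(\lambda_0,\beta_0,\theta_0)$.

The quadratic part of $f_\lambda$ has gradient $-\X^T\theta$ at $\beta$. If the component $[\beta]_i$ is nonzero, the $i$th partial derivative of $f_\lambda$ at $\beta$ exists and must vanish, so $\x_i^T\theta=\sign([\beta]_i)$. Consequently,
\begin{gather}
|\x_i^T\theta|<1\ \Rightarrow\ [\beta]_i=0, \tag{R1}\label{R1}\\
\ip{\theta}{\X\beta}=\|\beta\|_1. \label{tight}
\end{gather}

Let $\lmax=\max_i|\x_i^T\y|$. We take it to be positive, since otherwise the range $(0,\lmax]$ is empty. Let $\x_*$ be any feature attaining the maximum, $\mathbf{e}_*$ the corresponding coordinate vector, and $\bu_*=\sign(\x_*^T\y)\mathbf{e}_*$. Then
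\begin{equation}\label{holder}
\ip{\y}{\X\bh}\le\lmax\|\bh\|_1\ \text{ for all }\bh,\quad\text{with equality at }\bh=\bu_*\ne0 .
\end{equation}
It follows that
\begin{equation}\label{zero}
\beta=0\ \text{ if }\lambda=\lmax,\qquad \X\beta\ne0\ \text{ if }\lambda<\lmax .
\end{equation}
To see this, note from (\ref{tight}) that $\X\beta=0$ forces $\beta=0$. The first claim then follows from $\|\X\beta\|_2^2=\ip{\y}{\X\beta}-\lambda\|\beta\|_1\le(\lmax-\lambda)\|\beta\|_1$. For the second, $0$ is not a minimizer, because $f_\lambda(s\bu_*)-f_\lambda(0)=s(1-\lmax/\lambda)\|\bu_*\|_1+O(s^2)$ is negative for small $s>0$.

As in \cite{SAFE,WWY}, a screening rule is obtained by enclosing $\theta$ in a ball, bounding $|\x_i^T\theta|$ on that ball, and applying (\ref{R1}).

\subsection{Fundamental Estimation via an Exchange of Coefficients}\label{sec:exchange}

We hand a fraction $s$ of $\beta$ over to $\beta_0$, and replace it by the same fraction of a trial vector $\bb$. Only the replacement can add to the total penalty.

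\begin{lemma}\label{lem:exchange}
For all $\lambda,\lambda_0>0$ and all $\bb\in\mathbb{R}^p$,
\begin{equation}\label{exchange}
\ip{\theta-\theta_0}{\X(\beta-\bb)}\ \ge\ \ip{\theta_0}{\X\bb}-\|\bb\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
For $0<s\le1$, put $\beta'=(1-s)\beta+s\bb$ and $\beta_0'=\beta_0+s\beta$. The triangle inequality gives $\|\beta'\|_1+\|\beta_0'\|_1\le\|\beta\|_1+\|\beta_0\|_1+s\|\bb\|_1$. Since $\beta$ and $\beta_0$ are minimizers,
\begin{align*}
0&\le f_\lambda(\beta')-f_\lambda(\beta)+f_{\lambda_0}(\beta_0')-f_{\lambda_0}(\beta_0)\\
&\le s\bigl(\ip{\theta}{\X(\beta-\bb)}-\ip{\theta_0}{\X\beta}+\|\bb\|_1\bigr)+O(s^2).
\end{align*}
Hence the coefficient of $s$ is nonnegative, which is (\ref{exchange}).
\end{proof}

When the right side of (\ref{exchange}) is zero, the inequality places $\theta$ in the ball whose diameter joins $\theta_0$ to the scaled residual of $\bb$.

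\begin{theorem}\label{thm:ball}
Suppose $\ip{\theta_0}{\X\bb}=\|\bb\|_1$, and let $\bw=(\y-\X\bb)/\lambda-\theta_0$. Then
\[
\bigl\|\theta-(\theta_0+\tfrac12\bw)\bigr\|_2\le\tfrac12\|\bw\|_2 .
\]
\end{theorem}
\begin{proof}
Let $\mathbf{d}=\theta-\theta_0$. Then $\X(\beta-\bb)=\lambda(\bw-\mathbf{d})$, so (\ref{exchange}) gives
\[
0\le\ip{\mathbf{d}}{\bw-\mathbf{d}}=\tfrac14\|\bw\|_2^2-\|\mathbf{d}-\tfrac12\bw\|_2^2 .\qedhere
\]
\end{proof}

\begin{remark}
By (\ref{tight}) we may take $\bb=(\lambda/\lambda_0)\beta_0$, for which $\bw=(1/\lambda-1/\lambda_0)\y$. This gives \cite[Theorem 13]{WWY}, and with it the basic DPP estimate \cite[Theorem 2]{WWY}. For a general $\bb$, completing the square in (\ref{exchange}) gives the least squares case of the ball of \cite{RYU}, at the dual point $\theta_0$.
\end{remark}

\subsection{Enhanced DPP Rules for Lasso}\label{sec:edpp}

For $0<\lambda\le\lambda_0\le\lmax$, EDPP is expressed in \cite{WWY} through the vectors
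\begin{equation}\label{vectors}
\bv_1=\begin{cases}\y/\lambda_0-\theta_0,&\lambda_0<\lmax,\\ \X\bu_*,&\lambda_0=\lmax,\end{cases}
\qquad \bv_2=\frac{\y}{\lambda}-\theta_0,\qquad
\bv_2^\perp=\bv_2-\frac{\ip{\bv_1}{\bv_2}}{\|\bv_1\|_2^2}\bv_1 .
\end{equation}
Here $\X\bu_*=\sign(\x_*^T\y)\x_*$, and $\bv_1\neq0$ by (\ref{holder}) and (\ref{zero}). The next statement is \cite[Theorem 15]{WWY}. To prove it, we exhibit a trial vector with $\bw=\bv_2^\perp$.

\begin{theorem}\label{thm:edpp}
Whenever $0<\lambda\le\lambda_0\le\lmax$,
\begin{equation}\label{edppball}
\bigl\|\theta-(\theta_0+\tfrac12\bv_2^\perp)\bigr\|_2\le\tfrac12\|\bv_2^\perp\|_2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\bu=\beta_0/\lambda_0$ if $\lambda_0<\lmax$, and $\bu=\bu_*$ otherwise, so that $\bv_1=\X\bu$. By (\ref{tight})--(\ref{zero}), we have $\ip{\theta_0}{\X\bu}=\|\bu\|_1$, and $\beta_0$ is a nonnegative multiple of $\bu$. The component of $\lambda\bv_2=\X\beta_0+(\lambda_0-\lambda)\theta_0$ along $\bv_1$ is therefore $\X\bb$, where
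\begin{equation}\label{trial}
\bb=\beta_0+(\lambda_0-\lambda)\frac{\|\bu\|_1}{\|\X\bu\|_2^2}\,\bu .
\end{equation}
Thus $\bv_2^\perp=(\y-\X\bb)/\lambda-\theta_0$. As $\bb$ is a nonnegative multiple of $\bu$, it satisfies $\ip{\theta_0}{\X\bb}=\|\bb\|_1$, and Theorem~\ref{thm:ball} applies.
\end{proof}

The screening rule \cite[Theorem 16]{WWY} follows in the usual way.

\begin{corollary}\label{cor:edpp}
\textup{\textbf{EDPP:}} Let $0<\lambda\le\lambda_0\le\lmax$. Every solution $\beta$ of problem (\ref{lasso}) has $[\beta]_i=0$ provided that
\[
\bigl|\x_i^T(\theta_0+\tfrac12\bv_2^\perp)\bigr|<1-\tfrac12\|\bv_2^\perp\|_2\|\x_i\|_2 .
\]
\end{corollary}
\begin{proof}
By (\ref{edppball}) and the Cauchy--Schwarz inequality,
$|\x_i^T\theta|\le|\x_i^T(\theta_0+\frac12\bv_2^\perp)|+\frac12\|\bv_2^\perp\|_2\|\x_i\|_2<1$.
Now use (\ref{R1}).
\end{proof}

Taking $\lambda_0$ and $\lambda$ to be consecutive points of a decreasing grid gives the sequential rule \cite[Corollary 17]{WWY}, and fixing $\lambda_0=\lmax$ gives the basic rule. As in \cite{WWY}, $\beta_0$ is an exact solution. With an approximate one the rule can fail \cite{NFGS}.

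\begin{remark}
Along the ray through $\bu$, the function $f_\lambda$ is a convex quadratic whose slope at the point (\ref{trial}) is $\|\bu\|_1-\ip{\theta_0+\bv_2^\perp}{\X\bu}=0$. So $\bb$ is the result of one exact line search started from $\beta_0$. A diameter of the EDPP ball joins the old scaled residual to the one reached by this line search.
\end{remark}

\medskip\noindent
\textbf{Comparison with Earlier Proofs.}
The shortest earlier argument that we know is obtained by streamlining \cite{Sasvi,WY,YY}. It has four parts:
\begin{enumerate}
\item derive the dual problem and the primal--dual optimality relations from a duality theorem;
\item apply the variational inequality for projections at $\lambda$ and at $\lambda_0$, checking separately that $\bv_1$ is a normal vector when $\lambda_0=\lmax$;
\item prove the angle condition $\ip{\bv_1}{\bv_2}\ge0$, as in \cite[Theorem 1]{Sasvi};
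\item add the two inequalities with a suitable weight and complete the square.
\end{enumerate}
Both that argument and ours use the elementary facts about $\lmax$, and both complete a square. The saving is in the first three parts. Parts 1 and 2 rest on two general theorems, which are replaced here by a partial derivative and the triangle inequality. Part 3 needs no argument of its own, because the sign is visible in (\ref{trial}). The screening rule is thus proved without formulating a dual problem. For readers who want the dual statement, Lemma~\ref{lem:exchange} also supplies it, at the cost of one more identity (Appendix A). Table~\ref{tab} summarizes the tools used.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||p{2.7cm}|p{4.5cm}|p{4.2cm}|}
\hline
Proof & Duality theorem & Source of the ball & Choice of the center\\
\hline\hline
\cite{WWY} & Lagrangian & projections of rays, normal cones, firm nonexpansiveness & minimization over a ray, angle condition in two cases\\ \hline
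\cite{Sasvi,YY} & minimax or Fenchel & variational inequalities for projections & angle condition, ball enclosing a dome\\ \hline
\cite{RYU} & Fenchel & refined Fenchel--Young inequality & minimization of the radius over rescalings\\ \hline
This paper & none & triangle inequality & formula (\ref{trial})\\ \hline
\end{tabular}
\caption{Tools used to derive the EDPP ball.}\label{tab}
\end{table}

\section{Extensions to Group Lasso}\label{sec:group}

The proofs of (\ref{zero}), Lemma~\ref{lem:exchange} and Theorems~\ref{thm:ball} and~\ref{thm:edpp} use only that the penalty is a norm satisfying (\ref{tight}) and (\ref{holder}). We verify these two facts for group Lasso \cite{YL} and then read off the rule.

\subsection{Basics}

Split $\X$ into blocks $\X_g\in\mathbb{R}^{N\times n_g}$, $g=1,\ldots,G$, and write $[\bh]_g$ for the corresponding blocks of $\bh\in\mathbb{R}^p$. Group Lasso replaces the $\ell_1$ norm in (\ref{lasso}) by the norm
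\[
\Omega(\bh)=\sum_{g=1}^G\sqrt{n_g}\,\|[\bh]_g\|_2 .
\]
Define $f_\lambda,\beta,\beta_0,\theta,\theta_0$ as before, with this penalty. If $[\beta]_g\ne0$, the gradient of $f_\lambda$ in that block exists at $\beta$ and vanishes, so $\X_g^T\theta=\sqrt{n_g}\,[\beta]_g/\|[\beta]_g\|_2$. This gives $\ip{\theta}{\X\beta}=\Omega(\beta)$, which is (\ref{tight}), as well as
\begin{equation}\tag{R2}\label{R2}
\|\X_g^T\theta\|_2<\sqrt{n_g}\ \Rightarrow\ [\beta]_g=0 .
\end{equation}

In this section $\lmax=\max_g\|\X_g^T\y\|_2/\sqrt{n_g}>0$. Let $\X_*$ be any block attaining the maximum, with $n_*$ columns. Let $\bu_*$ equal $\X_*^T\y$ on that block and $0$ elsewhere. The Cauchy--Schwarz inequality in each block gives $\ip{\y}{\X\bh}\le\lmax\Omega(\bh)$, and
\[
\ip{\y}{\X\bu_*}=\|\X_*^T\y\|_2^2=\lmax\sqrt{n_*}\,\|\X_*^T\y\|_2=\lmax\Omega(\bu_*).
\]
This is (\ref{holder}).

\subsection{Enhanced DPP Rule for Group Lasso}

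Since $\X\bu_*=\X_*\X_*^T\y$, the vectors (\ref{vectors}) are now exactly those used for group Lasso in \cite{WWY}. We obtain \cite[Theorems 19 and 20]{WWY}.

\begin{theorem}\label{thm:group}
For group Lasso, the estimate (\ref{edppball}) holds whenever $0<\lambda\le\lambda_0\le\lmax$. Moreover, every solution $\beta$ at $\lambda$ has $[\beta]_g=0$ provided that
\[
\bigl\|\X_g^T(\theta_0+\tfrac12\bv_2^\perp)\bigr\|_2<\sqrt{n_g}-\tfrac12\|\bv_2^\perp\|_2\|\X_g\|_2 ,
\]
where $\|\X_g\|_2$ is the operator norm.
\end{theorem}
\begin{proof}
With (\ref{tight}) and (\ref{holder}) established, Section~\ref{sec:lasso} proves (\ref{edppball}) word for word with $\Omega$ in place of $\|\cdot\|_1$. Hence
$\|\X_g^T\theta\|_2\le\|\X_g^T(\theta_0+\frac12\bv_2^\perp)\|_2+\frac12\|\bv_2^\perp\|_2\|\X_g\|_2<\sqrt{n_g}$,
and (\ref{R2}) applies.
\end{proof}

Consecutive grid points again give the sequential rule \cite[Corollary 21]{WWY}.

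\section{Conclusion}\label{sec:conclusion}

We have derived the EDPP rules for Lasso and group Lasso from one exchange of coefficients and one explicit trial vector. The estimate (\ref{edppball}) holds by the same proof for any norm penalty $\Omega$. In that setting, (\ref{tight}) follows by differentiating $s\mapsto f_\lambda(s\beta)$ at $s=1$, and (\ref{holder}) holds when $\lmax$ and $\bu_*$ are the maximum and a maximizer of $\ip{\y}{\X\bh}$ subject to $\Omega(\bh)=1$. The particular form of the penalty matters only for computing these two quantities and for the final test of inactivity.

\appendix
\section*{Appendix A. The Scaled Residual Is the Dual Optimal Solution}

Let $\Omega$ be the Lasso or group Lasso penalty. In \cite{WWY}, $\theta^*(\lambda)$ is the maximizer of $\frac12\|\y\|_2^2-\frac{\lambda^2}{2}\|\eta-\y/\lambda\|_2^2$ over $\eta\in F$. The set $F$ is given by $|\x_i^T\eta|\le1$ for all $i$ in the first case, and by $\|\X_g^T\eta\|_2\le\sqrt{n_g}$ for all $g$ in the second. In both cases,
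\[
F=\{\eta:\ \ip{\eta}{\X\bh}\le\Omega(\bh)\text{ for all }\bh\},
\]
by the Cauchy--Schwarz inequality and its equality case in each coordinate or block.

Lemma~\ref{lem:exchange} with $\lambda_0=\lambda$ and $\beta_0=\beta$ says that $\theta\in F$. For any $\eta\in F$, the relation $\y/\lambda=\theta+\X\beta/\lambda$ and (\ref{tight}) give
\[
\Bigl\|\eta-\frac{\y}{\lambda}\Bigr\|_2^2-\Bigl\|\theta-\frac{\y}{\lambda}\Bigr\|_2^2
=\|\eta-\theta\|_2^2+\frac{2}{\lambda}\bigl(\Omega(\beta)-\ip{\eta}{\X\beta}\bigr)\ \ge\ \|\eta-\theta\|_2^2 .
\]
So $\theta$ is the unique maximizer. That is, $\theta=\theta^*(\lambda)$, and likewise $\theta_0=\theta^*(\lambda_0)$.

\end{document}
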